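# Friend Recommendation Beyond 1 − 1/e: Perspective of Influence Leakage

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user of an online social network wants $k$ new friends who maximize his/her influence under the independent cascade model. Zheng and Wu gave a greedy ratio of $1-1/e$, which is optimal on unrestricted directed networks. We show that this ratio can be beaten when influence has a chance to stop. If the outgoing weights of every other user sum to at most 1, a randomized polynomial-time algorithm attains $2/3-\varepsilon$, for arbitrary acceptance probabilities. If the sums may reach $1+\delta$, for any fixed $\delta>0$, beating $1-1/e$ by a constant is NP-hard. The algorithm also handles supercritical networks. Suppose that, for every other user, either the link from the given user fails with probability at least $\ell$, or all outgoing edges fail with probability at least $\ell$. Unless NP $\subseteq$ BPP, the best ratio on these instances is $1-1/e+(1-2/e+o(1))\ell$ as $\ell\to0$.**

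***Index Terms*—Online social network, friend recommendation, social influence maximization, approximation threshold.**

## I. Introduction

Online Social Networks (OSNs) let businesses and public figures reach people far beyond their own contacts. A system provider can extend that reach by suggesting suitable friends. Zheng and Wu [1] formalized this task as choosing $k$ recommendations that maximize the influence spread of a given user. They proved that the objective is submodular, so the greedy algorithm has a ratio of $1-1/e$ when the spread can be evaluated.

Later work made this guarantee much faster to obtain in related problems. The ratio itself cannot improve on all instances, because the problem contains maximum coverage [2]. However, the hard instances need users who are almost certain both to accept a request and to pass the influence on. This conflicts with the tradeoff observed in [1], where influential strangers tend to decline and willing acquaintances tend to have little reach.

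This paper studies instances in which influence *leaks*, meaning that it has a chance to stop before it branches. The challenge is that these chances are shared. When a user stays silent, every cascade passing through that user is cut at once. Moreover, influence may travel along long chains of nearly certain edges before it meets any real risk.

Our results are as follows:

- For the $\ell$-leaky instances of Definition 1, with $0<\ell\le1/4$, we attain the ratio $1-\frac1e+(\frac1e-\frac13)\frac{7\ell}{2-\ell}-\varepsilon$. For small $\ell$, we attain $1-\frac1e+(1-\frac2e)\ell-O(\ell^{6/5})-\varepsilon$, and the coefficient $1-\frac2e$ is optimal unless NP $\subseteq$ BPP.
- Networks whose outgoing weights sum to at most 1 are $\frac14$-leaky, which gives $\frac23-\varepsilon$. For sums up to $1+\delta$, it is NP-hard to exceed $1-\frac1e$ by a constant.
- Networks with weights at most $\frac12$ and outgoing sums at most $\Delta$, where $\Delta\ge1$, are $4^{-\Delta}$-leaky. Hence, $1-\frac1e$ is beaten for every fixed $\Delta$, however supercritical the network is.

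The last two results allow arbitrary acceptance probabilities, so they also apply to classic influence maximization.

Section II reviews earlier work, and Section III fixes the model. Section IV gives the hardness results and the algorithm. Section V analyzes the algorithm, and Section VI concludes.

## II. Related Work

**Social Influence Propagation.** Kempe et al. [3] introduced the live-edge view of cascades and proved the greedy guarantee. Borgs et al. [4] introduced reverse reachable sets. Recently, Seddighin [5] and Zhang [6] obtained $1-1/e-\varepsilon$ in nearly linear time for every budget. Khanna and Lucier [7] beat $1-1/e$ by a constant on undirected networks. Our networks are directed. Subcriticality is often expressed by the spectral radius of a symmetrized hazard matrix [8], but our conditions bound neither that radius nor the incoming weights.

**Friend Recommendation.** Besides [1], D'Angelo et al. [9] and Chen et al. [10] study adding edges from given seeds. Their ratios do not exceed $1-1/e$.

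**Concave Coverage.** The closest technique is that of Barman et al. [11]. When an element covered $j$ times is worth $(1-(1-p)^j)/p$, they show that the optimal ratio is $(1-e^{-p})/p$. This describes selections that fail independently of each other and of what they cover. We borrow their piecewise linear relaxation and their hardness theorem. Our contribution is to handle failures inside the network, which are shared between selections and change the sets being covered. Linear programs over sampled reverse reachable sets appear in [12]. Our rounding is stratified sampling along a nested family, in the spirit of the dependent rounding in [13].

## III. Preliminaries and Problem Formulation

### A. Independent Cascade

An OSN is a directed graph $G=(V,E)$ with $n$ users and weights $w_{vu}\in[0,1]$. Each edge is *live* independently, with probability equal to its weight, and is otherwise *dead*. A user is influenced if a live path leads to it from the given user $v_0$. This is equivalent to the independent cascade process [3].

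### B. Problem Formulation

A *candidate* is a user $v\ne v_0$ who is not an out-neighbor of $v_0$. If recommended, $v$ accepts independently with probability $f_{v_0v}$, and the new edge has weight $w_{v_0v}$. We allow arbitrary values, including those of [1, Eq. 1]. Set $q_v=f_{v_0v}w_{v_0v}$ for candidates, and $q_v=w_{v_0v}$ for existing friends.

Let $\sigma(R)$ be the expected number of influenced users other than $v_0$ when the set $R$ is recommended. The objective is to maximize $\sigma(R)$ subject to $|R|\le k$, where $k\geq 1$ is at most the number of candidates. The optimum is denoted by OPT. Classic influence maximization is the case in which $v_0$ is isolated and every $q_v$ is 1.

We rewrite the instance as follows. Delete the outgoing edges of $v_0$. For each user $v\neq v_0$, add a *source* node with one edge, of weight $q_v$, to $v$. Let $P$ be the sources of the candidates and $P_0$ those of the existing friends. Identify $R$ with a subset of $P$. A user is then influenced exactly when it is reachable from $P_0\cup R$ by a live path.

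## IV. Combining Friend Recommendation and Influence Leakage

### A. Leaky Instances

For each node $v$, fix an outgoing edge of the largest weight $h_v$, called its *main edge*. Set $h_v=0$ if there is none. Let $\lambda_v$ be the product of $1-w_{vu}$ over the other outgoing edges. Then $d_v=(1-h_v)\lambda_v$ is the probability that all outgoing edges of $v$ are dead. Throughout, $0<\ell\le\frac14$ and $p=1-\ell$.

***Definition 1:*** A node is *absorbing* if $d_v\ge\ell$, and *leaky* if $d_v\ge\ell(1-h_v^3\lambda_v)$. An instance is *$\ell$-leaky* if the walk along main edges from any source meets only leaky nodes, up to the first absorbing node if there is one.

Absorbing nodes are leaky. A leaky node may stop influence very rarely, provided that it nearly always just hands the influence along its main edge.

***Proposition 1:*** In each condition below, $v$ ranges over all users other than $v_0$.

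(a) If $\sum_u w_{vu}\le1$, the instance is $\frac14$-leaky.

(b) If $q_v\le1-\ell$ or $\prod_u(1-w_{vu})\ge\ell$, the instance is $\ell$-leaky.

(c) If all $w_{vu}\le\frac12$ and $\sum_uw_{vu}\le\Delta$, where $\Delta\ge1$, the instance is $4^{-\Delta}$-leaky.

*Proof:* Every source is leaky, since $\lambda=1$ and $1-h\ge(1-h^3)/3$. In (b), each source is absorbing or points to an absorbing user. Part (c) follows from (b), since $1-w\ge4^{-w}$ on $[0,\frac12]$.

For (a), we show that every node is leaky, that is, $\lambda(4-4h+h^3)\ge1$. If $h\ge\frac12$, then $\lambda\ge h$, and
$$h(4-4h+h^3)-1=(1-h)^2(h^2+2h-1)\ge0.$$
If $h\le\frac12$, then $\lambda\ge4^{-(1-h)}$, and $4z\ge4^z$ for $z=1-h\in[\frac12,1]$. ■

### B. NP-hardness, Relaxation, and Approximation

We use two published results. For every fixed $\varepsilon>0$, maximum coverage is NP-hard to approximate within $1-1/e+\varepsilon$ [2]. If an element covered $j$ times is instead worth $(1-\ell^j)/p$, the problem is NP-hard to approximate within $(1-e^{-p})/p+\varepsilon$, even with unweighted elements [11, Theorem 4 and Table 1].

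***Theorem 1:*** Fix $\varepsilon,\delta>0$ and a rational $\ell$. Friend recommendation is NP-hard to approximate

(i) within $1-1/e+\varepsilon$, when all outgoing sums are at most $1+\delta$ and all $q_v=1$;

(ii) within $(1-e^{-p})/p+\varepsilon=1-\frac1e+(1-\frac2e)\ell+O(\ell^2)+\varepsilon$, on instances satisfying Proposition 1(b).

*Proof:* Let $v_0$ be isolated. Represent each element of a coverage instance by a path of $\Lambda$ users with edges of weight 1.

For (i), assume that $\delta<1$ is rational, and choose $r$ with $(1-\delta)^r\le\varepsilon$. Represent each set $S$ by a path of $r|S|$ users with edges of weight 1. Give each of these users one more edge, of weight $\delta$, so that the head of each element of $S$ receives $r$ such edges. Let $n_0$ be the number of users on set paths, and take $\Lambda\ge n_0/\varepsilon$.

Recommending the heads of sets that cover $z$ elements gives spread at least $(1-\varepsilon)\Lambda z$. Conversely, all elements reachable from one user lie in a single set. Thus, any $R$ yields at most $k$ sets, covering some number $z$ of elements, with $\sigma(R)\le\Lambda(z+\varepsilon)$. The reduction preserves ratios up to $O(\varepsilon)$.

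For (ii), represent each set by one user with $q_v=p$ and with edges of weight 1 to the heads of its elements. All other users have $q_v=0$. Up to an additive $k$, the spread is $p\Lambda$ times the concave coverage value. Take $\Lambda\ge k/\varepsilon$. ■

We now build the relaxation. The *shadow* is a random subgraph, independent of the live edges. It contains the main edge of each leaky, non-absorbing node $v$ independently with probability $h_v^2$, and it contains no other edges.

Let $L_v$ be the set of live outgoing edges of $v$. Call $v$ a *relay* if its main edge is in the shadow and is the only edge of $L_v$. Otherwise, call $v$ a *gate*. Every leaky node satisfies
$$\Pr[L_v=\emptyset]\ge\ell\,\Pr[v\text{ is a gate}].$$
Using independent randomness, we can therefore declare a leaky node *closed* on a subevent of $\{L_v=\emptyset\}$ that has probability exactly $\ell\Pr[v\text{ is a gate}]$. All other gates are *open*.

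An open gate *offers* the edges $L_v$. A closed gate offers an independent sample from the law of $L_v$ conditioned on $v$ being an open gate. Hence, given all node types and offered edges, the leaky gates are open independently with probability $p$.

Fix a target user $t\ne v_0$. For this target only, treat $t$ as a gate that is opened by a fresh independent coin of probability $p$. The *block* of a gate consists of that gate and all relays whose walk along main edges reaches it before any other gate. Blocks are disjoint. Relays are not absorbing, so Definition 1 gives the following fact:

$(\ast)$ If a block contains a source, its gate is leaky or is $t$. Such gates are open independently with probability $p$, given the types and offered edges.

Next, we list gates, starting with $t$. While some unlisted gate offers an edge into the block of a listed open gate, we list the first such gate in a fixed order. Let $D_t$ be the union of the blocks of all listed gates, and let $C_t$ be the union of the blocks of the listed open gates. If $t$ is closed, $C_t$ is empty. Otherwise, $C_t$ is exactly the set of nodes with a live path to $t$. Therefore,
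$$\Pr[C_t\cap(P_0\cup R)\ne\emptyset]=p\Pr[t\text{ is influenced}].\tag{1}$$

A *fractional solution* is a vector $x\ge0$ that sums to $k$ on $P$, equals 1 on $P_0$, and is zero elsewhere. Write $x(S)=\sum_{v\in S}x_v$, and define
$$\varphi(y)=\int_0^y\ell^{\lfloor z\rfloor}dz,\qquad \Phi(x)=\sum_{t\in V\setminus\{v_0\}}\mathbb E\,\varphi(x(D_t)).$$
The function $\varphi$ is concave and piecewise linear, and $p\varphi(j)=1-\ell^j$ at integers $j$.

***Lemma 1:*** On an $\ell$-leaky instance, $\max_x\Phi(x)\ge\mathrm{OPT}$.

*Proof:* Let $R$ be optimal with $|R|=k$, and let $x$ be the indicator of $T=P_0\cup R$. Fix $t$. Condition on the types, the offered edges, and the states of all gates whose blocks avoid $T$. Run the listing with all remaining gates closed, and suppose that it lists $J$ of them.

Opening gates can only enlarge the list, so $J\le x(D_t)$ in the true run. If these $J$ gates are in fact all closed, the two runs coincide and $C_t$ avoids $T$. By $(\ast)$, the conditional probability that $C_t$ meets $T$ is at most $1-\ell^J=p\varphi(J)$. Now take expectations, apply (1), and sum over $t$. ■

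**Algorithm 1** Leakage-based Friend Recommendation

**Input:** An $\ell$-leaky instance and an accuracy $\varepsilon$;
**Output:** A set $R$ of at most $k$ candidates;

1. Sample copies of each $D_t$, and maximize the sample average of $\Phi$ by linear programming to obtain $x$;
2. Draw a fresh shadow, and let $U_v$ be the set of nodes with a shadow path to $v$, including $v$;
3. Order the nodes so that every $U_v$ is consecutive;
4. In this order, give each $v\in P$ an arc of length $x_v$ on a circle of length $k$;
5. Cut the circle into $k$ unit arcs with a uniformly random rotation;
6. Pick an independent uniform point in each unit arc, and **return** the owners of these points.

Each node has at most one outgoing shadow edge. Thus, any two sets $U_v$ are nested or disjoint, and the order in line 3 exists.

***Theorem 2:*** Let $0<\ell\le\frac14$ and $\varepsilon>0$. On $\ell$-leaky instances, Algorithm 1 can be implemented in expected time polynomial in the input size and $1/\varepsilon$, with $\mathbb E\,\sigma(R)\ge(\alpha(\ell)-\varepsilon)\,\mathrm{OPT}$. The ratio satisfies both
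$$\alpha(\ell)\ge1-\frac1e+\Big(\frac1e-\frac13\Big)\frac{7\ell}{2-\ell}
\qquad\text{and}\qquad
\alpha(\ell)\ge1-\frac1e+\Big(1-\frac2e\Big)\ell-O(\ell^{6/5}).$$
In particular, $\alpha(\frac14)\ge\frac23$.

The proof occupies the next section. Together with Proposition 1 and Theorem 1, it gives all results stated in the introduction.

## V. Influence Spread of the Rounded Solution

### A. Effect of Closed Gates

The classic relaxation $\mathbb E\min\{1,x(C_t)\}$ can lose a factor of $1-1/e$ when $x(C_t)$ is concentrated at 1. We show that closed gates prevent the corresponding concentration in our relaxation, unless individual blocks have large mass. The next subsection shows that the rounding gains on large blocks.

Fix $x$ and $t$, and drop the subscript $t$. Let $B_1,B_2,\ldots$ be the listed blocks, and let $\xi_i$ indicate that the gate of $B_i$ is open. Place consecutive intervals $I_i$ of length $x(B_i)$ on $[0,\infty)$. Let $a_j$ be the total length of open intervals within $[j,j+1]$, and let $\beta_i$ be the length of $I_i\cap[0,1]$. Define
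$$a=a_0=\sum_i\xi_i\beta_i,\qquad Q=\sum_i\xi_i\beta_i^2,\qquad \tau=\sum_{j\ge1}4^{-j}a_j.$$
Note that $0\le Q\le a\le1$.

The interval $I_i$ is determined by the types, the offered edges, and $\xi_1,\ldots,\xi_{i-1}$. By $(\ast)$, whenever $I_i$ has positive length, $\xi_i$ has mean $p$ given this information. Consequently,
$$p\,\mathbb E\,\varphi(x(D))=\mathbb E\sum_i\xi_i\int_{I_i}\ell^{\lfloor z\rfloor}dz=\mathbb E\sum_{j\geq 0}\ell^ja_j\le\mathbb E[a+\tau].\tag{2}$$

***Lemma 2:*** The inequality $\mathbb E[a(1-a)]\ge b\,\mathbb Ea-K\,\mathbb EQ$ holds

(i) with $b=K=\ell/(2-\ell)$;

(ii) with $b=\ell-O(\ell^{6/5})$ and some $0<K=O(\ell^{3/5})$.

*Proof:* Let $\kappa=\ell/p$ and $A_i=\sum_{j<i}\xi_j\beta_j$. The closed length $\bar a=\sum_i(1-\xi_i)\beta_i$ is at most $1-a$. For any nonnegative, nondecreasing function $\omega$ on $[0,1]$, conditioning on the past gives
$$\mathbb E[\omega(a)\bar a]\ge\mathbb E\sum_i\omega(A_i)(1-\xi_i)\beta_i=\kappa\,\mathbb E\sum_i\omega(A_i)\xi_i\beta_i.\tag{3}$$

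For (i), take $\omega(z)=z$. The last sum equals $(a^2-Q)/2$, so
$$\mathbb E[a(1-a)]\ge\tfrac\kappa2\,\mathbb E[a-a(1-a)-Q].$$
Rearranging proves (i), since $\kappa/(2+\kappa)=\ell/(2-\ell)$.

For (ii), take $\gamma=\ell^{1/5}$ and $\omega(z)=\min\{1,z/\gamma\}$. The last sum in (3) is at least
$$\int_0^a\omega(z)\,dz-\frac Q{2\gamma}\ge a-\min\{a,\gamma\}-\frac Q{2\gamma}\ge(1-\gamma)a-a(1-a)-\frac Q{2\gamma}.$$
The variable $N=\bar a-\kappa a=\sum_i(1-\xi_i-\kappa\xi_i)\beta_i$ is a sum of martingale differences. Hence, $\mathbb EN^2=\kappa(1+\kappa)\mathbb EQ$.

If $a\ge1-\gamma$, then $\omega(a)\bar a\le a(1-a)/(1-\gamma)$. Otherwise, $\gamma^2\omega(a)^2\le\gamma a\le a(1-a)$, and so
$$\omega(a)\bar a\le\kappa a+\omega(a)|N|\le\Big(\frac\kappa\gamma+1\Big)a(1-a)+\frac{N^2}{4\gamma^2}.$$
Substituting these bounds into (3) yields
$$\Big(\frac1{1-\gamma}+\frac\kappa\gamma+\kappa\Big)\mathbb E[a(1-a)]\ge\kappa(1-\gamma)\mathbb Ea-\Big(\frac\kappa{2\gamma}+\frac{\kappa(1+\kappa)}{4\gamma^2}\Big)\mathbb EQ.$$
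The coefficient on the left is $1+O(\gamma)$, which proves (ii). ■

### B. Effect of the Shadow

The shadow in line 2 is independent of the cascade. In the analysis, we may therefore use that same shadow to define the relays. Each block then lies inside $U_g$, where $g$ is its gate. Thus, the rounding keeps a block together, unless $U_g$ contains much additional mass.

To control that mass, let $C^+=\bigcup_{v\in C}U_v$, $X=x(C)$, and $Z=x(C^+)$.

***Lemma 3:*** For $\theta>0$ and $\psi(z)=1-e^{-\theta z}$, we have $\mathbb E\psi(Z)\le2\,\mathbb E\psi(X)$.

*Proof:* It suffices to prove $\Pr[W\cap C^+\ne\emptyset]\le2\Pr[W\cap C\ne\emptyset]$ for every fixed set $W$. The lemma follows by placing each $v$ in $W$ independently with probability $\psi(x_v)$.

Assume that $t$ is open, since otherwise both sets are empty. Start with $A=\{t\}$. Repeatedly test an untested edge $(v,u)$ with $u\in A$ and $v\notin A$, and add $v$ to $A$ if the edge is live. The process ends with $A=C$, and it reveals nothing about the shadow.

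Let $\pi^+$ be the probability, over the shadow, that a shadow path leads from $W$ to the current $A$. Let $\pi$ be the same probability when edges already found dead are forbidden. Initially, $\pi=\pi^+$. At the end, $\pi$ is the indicator of $W\cap C\ne\emptyset$, while $\pi^+$ is the conditional probability of $W\cap C^+\ne\emptyset$.

Consider a test of $(v,u)$. Let $w$ be its weight, and let $\eta\in\{0,w^2\}$ be its probability of being in the shadow. Let $H\subseteq H^+$ be the events defining $\pi$ and $\pi^+$, with $(v,u)$ also forbidden. Let $Y$ be the event that a shadow path avoiding $A$ leads from $W$ to $v$. Such a path uses no tested edge, and none of these three events depends on $(v,u)$. Before the test,
$$\pi=\Pr[H]+\eta\Pr[Y\setminus H],\qquad \pi^+=\Pr[H^+]+\eta\Pr[Y\setminus H^+].$$
If the edge is live, $\eta$ is replaced by 1 in both formulas. If it is dead, $\eta$ is replaced by 0 in the first formula, and $\pi^+$ is unchanged. The expected increments are therefore
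$$(w-\eta)\Pr[Y\setminus H]\qquad\text{and}\qquad w(1-\eta)\Pr[Y\setminus H^+].$$
Both values of $\eta$ satisfy $w(1-\eta)\le2(w-\eta)$. Since $H\subseteq H^+$, the process $2\pi-\pi^+$ is a submartingale. Its initial value is nonnegative, which proves the claim. ■

***Lemma 4:*** Conditioned on everything except the random choices in lines 5 and 6, the probability that $C$ meets $P_0\cup R$ is at least
$$\Gamma=1-e^{-X}+\frac{e^{-X}Q}{2Z+3}.$$

*Proof:* Since $\Gamma\le1$, we may assume that $C$ avoids $P_0$. Fix the rotation, and let $y_j$ be the length owned by $C$ in the $j$th unit arc. The probability of missing $C$ is
$$\prod_j(1-y_j)\le\exp\Big(-X-\tfrac12\sum_jy_j^2\Big).$$
An open listed block $B_i$ with gate $g$ lies in $U_g\subseteq C^+$. The nodes of $U_g$ own a single arc, of length at most $Z$. Let $n_i$ be one plus the number of cuts in that arc, so that $\mathbb En_i\le Z+1$ over the rotation.

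The block meets at most $n_i$ unit arcs. By the Cauchy–Schwarz inequality, $\sum_jy_j^2\ge\sum_i\xi_i\beta_i^2/n_i$. Since $Q\le1$, concavity and $1-e^{-z}\ge z/(1+z)$ give
$$1-\exp\Big(-\tfrac12\sum_jy_j^2\Big)\ge\sum_i\xi_i\beta_i^2\big(1-e^{-1/(2n_i)}\big)\ge\sum_i\frac{\xi_i\beta_i^2}{2n_i+1}.$$
Jensen's inequality over the rotation completes the proof. ■

***Lemma 5:*** Let $c=(1-2/e)/7$. For every $s\in(0,1]$,
$$\mathbb E\Gamma\ge\mathbb E\Big[1-e^{-a}+scQ-0.0032s^2a+\tfrac23\tau\Big].$$

*Proof:* Note that $c<0.03775$. Take $\theta=0.032s^2$ in the definition of $\psi$. Write $X'=X-a=\sum_{j\ge1}a_j$, $\rho=e^{-X'}$, and $m=Z-X\geq 0$. We establish three pointwise inequalities.

*Step 1.* For all $m\ge0$,
$$\frac1{e(2m+5)}+0.1e^{-\theta}\psi(m)\ge sc.\tag{4}$$
First let $s=1$. For $m\ge16$, the second term alone exceeds $0.0388$. For $m\le16$, put $y=0.032m\le0.512$. Then
$$1-e^{-y}\ge\frac{y}{1+y/2+y^2/12}\ge\frac y{1+0.55y},$$
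so it suffices to show that
$$\frac{0.3678}{2m+5}+\frac{0.00309m}{1+0.0176m}-0.03775\ge0.$$
After multiplication by both denominators, the left side is at least $0.00485m^2-0.057m+0.179$. This quadratic has a negative discriminant, so it is positive.

For general $s$, we have $1/(2m+5)\ge s/(2sm+5)$ and $e^{-\theta}\ge e^{-0.032}$. Concavity also gives $\psi(m)\ge s(1-e^{-0.032sm})$. Thus, (4) follows from the case $s=1$ applied to $sm$.

*Step 2.* We have $e^{-X}\ge\rho/e$ and $2Z+3\le(2m+5)(1+X')\le(2m+5)/\rho$. Moreover,
$$\psi(Z)-\psi(X)=e^{-\theta X}\psi(m)\ge e^{-\theta}\rho^2Q\,\psi(m).$$
Hence, (4) implies
$$\frac{e^{-X}Q}{2Z+3}+0.1\big(\psi(Z)-\psi(X)\big)\ge sc\rho^2Q\ge scQ-c(1-\rho^2).\tag{5}$$

*Step 3.* We claim that
$$\frac{1-\rho}e-\frac23\tau\ge c(1-\rho^2)+0.1\psi(X').\tag{6}$$
For a given $X'$, the value $\tau$ is largest when $a_1,a_2,\ldots\in[0,1]$ are filled in order. This maximum is linear between integers. At an integer $X'=r$, it equals $\sum_{j=1}^r4^{-j}\le\frac14\sum_{j=0}^{r-1}e^{-j}$. Since $1-e^{-X'}$ is concave,
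$$\tau\le\min\Big\{\frac13,\ \frac{1-\rho}{4(1-1/e)}\Big\}.$$
If $X'\le8$, the left side of (6) is at least $0.1042(1-\rho)$. Also, $c(1-\rho^2)\le0.0755(1-\rho)$ and $1-\rho\ge0.1249X'$. The difference is thus at least $0.0035X'\ge0.1\psi(X')$. If $X'>8$, the left side is at least $(1-e^{-8})/e-2/9>0.145$, whereas the right side is below $0.138$. This proves (6).

Finally, $1-e^{-X}\ge1-e^{-a}+(1-\rho)/e$ and $\psi(X')\ge\psi(X)-\theta a$. Combining these with (5) and (6) gives
$$\Gamma\ge1-e^{-a}+scQ-0.0032s^2a+\tfrac23\tau+0.1\big(2\psi(X)-\psi(Z)\big).$$
The last term has a nonnegative expectation by Lemma 3. ■

### C. Approximation Ratio and Time Complexity

*Proof of Theorem 2:* The function $(1-e^{-a})/a=\int_0^1e^{-az}dz$ is convex in $a$. Its tangent at $a=1$ gives
$$1-e^{-a}\ge(1-1/e)a+(1-2/e)a(1-a).$$
Take a pair $(b,K)$ from Lemma 2 with $7K\le1$, and apply Lemma 5 with $s=7K$. Since $sc=(1-2/e)K$, the terms in $Q$ cancel. We obtain $\mathbb E\Gamma\ge\alpha\,\mathbb E[a+\tau]$, where
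$$\alpha=\min\Big\{\frac23,\ 1-\frac1e+\Big(1-\frac2e\Big)b-0.0032(7K)^2\Big\}.$$
By (1), (2), and Lemma 4, summing over $t$ shows that, for every fractional solution $x$,
$$\mathbb E\,\sigma(R)\ge\alpha\,\Phi(x).\tag{7}$$

With Lemma 2(i), we have $s=7\ell/(2-\ell)\le1$, and the second entry of the minimum is at least $1-1/e+s(c-0.0032)$. Since $c-0.0032>0.034548>1/e-1/3$, the first claimed bound follows. For sufficiently small $\ell$, Lemma 2(ii) gives the second bound, because $K^2=O(\ell^{6/5})$. For the remaining $\ell$, that bound is absorbed by the implied constant.

It remains to implement line 1. Assume that $\varepsilon\le\frac14$ and that some $q_v$ is positive. We first arrange that $\max_vq_v\ge\varepsilon/n$. If this fails, multiply all $q_v$ by a common factor so that equality holds. Every source is then absorbing, so the instance remains $\ell$-leaky.

Both before and after this scaling, $\sigma(R)$ lies between $1-\varepsilon$ and 1 times $\sum_vq_v\sigma_v$. Here, the sum is over the existing and recommended friends, and $\sigma_v$ is the expected size of a cascade started at $v$. The upper bound is a union bound, and the lower bound counts the outcomes with exactly one live source edge. Scaling therefore costs only $O(\varepsilon)$ in the ratio. We may now assume that $\mathrm{OPT}\ge\varepsilon/n$.

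Each function $x\mapsto\varphi(x(D_t))$ takes values in $[0,\frac43]$ and is 1-Lipschitz in the $L_1$ norm. Put $\zeta=\varepsilon^2/n^2$, and consider a grid of spacing $\zeta/n$ in $[0,n]^n$. By Hoeffding's inequality and a union bound over this grid, $O(n\zeta^{-2}\log(n/\zeta))$ samples per target suffice for the following guarantee. With probability at least $1-\varepsilon$, the sample average is within $O(n\zeta)=O(\varepsilon)\mathrm{OPT}$ of $\Phi(x)$ for all $x$. Lemma 1 then gives $\Phi(x)\ge(1-O(\varepsilon))\mathrm{OPT}$ for the computed solution.

The offered edges of a closed gate can be drawn by rejection sampling. This is needed with probability $\ell\Pr[v\text{ is a gate}]$, and each trial succeeds with probability $p\Pr[v\text{ is a gate}]$. The expected number of trials per node is thus less than one. Since $x(D_t)\le n$, only $n$ linear pieces of $\varphi$ matter, and the linear program has polynomial size. Applying (7) and rescaling $\varepsilon$ completes the proof. ■

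## VI. Conclusion

The ratio $1-1/e$ for friend recommendation can be beaten on $\ell$-leaky instances for every fixed $\ell>0$. Unless NP $\subseteq$ BPP, the best possible gain is $(1-2/e+o(1))\ell$ as $\ell\to0$. When the outgoing weights of each user sum to at most 1, a ratio of $2/3-\varepsilon$ is attainable, while allowing sums of $1+\delta$ restores the $1-1/e$ barrier. These guarantees concern the total spread $\sigma(R)$, and the algorithm is polynomial rather than nearly linear. The exact ratio for outgoing sums at most 1 remains open.
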